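\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{result}{Result}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\td}{\widehat t_{\rm diff}}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Sharp dimension limits for model-assisted estimation with survey data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-assisted estimator is usually justified by showing that it is asymptotically equivalent to the difference estimator based on the census fit, under conditions on inclusion probabilities of low order. We determine how large the number $p$ of auxiliary variables can be, relative to the sample size $n$, for any estimator at all to have this property. Under the customary second-order conditions and a linear working model, we give a necessary and sufficient condition that applies to every auxiliary matrix. For matrices with comparable leverages, it reads $p=o(\sqrt n)$. Under fourth-order conditions, the limit is $p=o(n)$. For the lasso working model with radius $R$ and arbitrary standardized predictors, the second-order limit is $p\min(p,R^2)=o(n)$. Under conditions of order $2k$ or $2k+1$, the limit is $p=o(n^k)$ for the lasso with fixed radius and bounded predictors, and $p=o(n^{k/D})$ for forests of depth $D$. Explicit estimators attain these limits without sample splitting. Beyond the lasso and forest limits, there are populations and designs for which the working model is exactly right and yet no estimator improves on the Horvitz--Thompson rate.
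\end{abstract}

{\noindent\small\em Key words: Difference estimator; Inclusion probabilities; Kolmogorov width; Lasso; Minimax lower bound; Regression tree.}

\section{Introduction}

Statistical offices use auxiliary information to improve on the Horvitz--Thompson estimator of a population total. If a working model could be fitted to the whole population, its predictions would yield a design-unbiased difference estimator whose variance depends only on the residuals. We call this estimator the oracle. A model-assisted estimator replaces the census fit by a sample fit, and the main task of the theory is to show that the replacement has no first-order effect. Since \cite{RS} and \cite{BO}, this has been done under conditions on inclusion probabilities of order two or four, so that one theorem covers many sampling designs.

Several authors have let the number $p$ of auxiliary variables grow with the sample size $n$; see \cite{CGS}, \cite{Ta} and \cite{CG}. Our starting point is \cite{DGH}, who work under second-order conditions. They prove that the generalized regression (GREG) and lasso estimators are consistent when $p^3/n\to0$, or when $p/n\to0$ if the predictors are orthogonal. They show that a strongly penalized ridge estimator is equivalent to its oracle when $p=o(\sqrt n)$. They also prove consistency of tree-based estimators for all $p$, under an additional assumption linking the fitted partition to the design. These are sufficient conditions for particular estimators. They leave open whether the restrictions on $p$ come from the proofs, from the estimators, or from the problem itself.

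Later work uses more of the structure of the design. For completely randomized experiments, bias corrections reach $p=o(n)$ \citep{LYW,ZWLZ}, improving on \cite{LD}. \cite{BD} study variance estimation with $p$ proportional to $n$ under Bernoulli sampling and a linear model. \cite{ADHT} obtain oracle equivalence for any convergent learner by cross-fitting, provided that the folds are conditionally independent. Conditions on low-order inclusion probabilities do not supply such independence.

The aim of this article is to find the exact limits on $p$ under those conditions, over all estimators. Table~\ref{tab} gives the answer for the three families of working models considered by \cite{DGH}. Two results go further than the table. For the linear model, we characterize the auxiliary matrices for which the oracle can be attained. For the lasso under second-order conditions, we let the radius $R$ of the $L^1$-ball grow and obtain the boundary $p\min(p,R^2)=o(n)$, with no orthogonality or eigenvalue assumption. In particular, the logarithmic dependence on $p$ that is familiar from independent data cannot be deduced from conditions of any fixed order.

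\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Working model & Order $2$ or $3$ & Order $2k$ or $2k+1$, $k\ge2$\\
\midrule
Linear & $p=o(\sqrt n)$ & $p=o(n)$\\
Lasso, fixed radius & $p=o(n)$ & $p=o(n^k)$\\
Forests of depth $D$ & $p=o(n^{1/D})$ & $p=o(n^{k/D})$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for the oracle to be attainable for all auxiliary matrices, according to the order of the conditions on the design.}\label{tab}
\end{table}

To our knowledge, no lower bound over all estimators was available in this framework. The closest negative result is that of \cite{Chen}, who shows that inclusion probabilities of orders one and two do not determine whether the Horvitz--Thompson estimator is asymptotically normal. Several of our tools are borrowed. The estimator in Result~\ref{r2} has the form of the second-order corrections of \cite{Robins}, \cite{LYW} and \cite{ZWLZ}. Our penalty is a modification of the entropy penalty analyzed by \cite{Kol}. The lower bounds use the codes of \cite{ABI}, the idea of correcting moments by mixing distributions \citep{AGM}, and the sine transform of \cite{Kri}.

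The paper is organized as follows. Section~\ref{s2} gives the framework. Section~\ref{s3} treats linear and lasso working models, and Section~\ref{s4} treats trees. Section~\ref{s5} discusses the scope of the results. Proofs are in the Appendix.

\section{The setup}\label{s2}

Let $U=\{1,\dots,N\}$ and $t_y=\sum_{i\in U}y_i$. A sample $S$ has membership indicators $I_i$, inclusion probabilities $\pi_i$ and expected size $n=\sum_{i\in U}\pi_i$. The $N\times p$ auxiliary matrix $X=(x_{ij})$ is known. We write
\[
\alpha_i=I_i/\pi_i-1,\qquad \check y_i=I_iy_i/\pi_i,\qquad \widehat t_\pi=\sum_{i\in U}\check y_i .
\]
Thus $\check y=y+\alpha\circ y$, where $\circ$ is the entrywise product. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We also set $\langle a,b\rangle_N=a^\top b/N$ and $\|a\|_N^2=\|a\|^2/N$.

A working model is a closed convex set $\F\subset\mathbb R^N$ of prediction vectors, with $0\in\F$. The census fit $f^*$ is the Euclidean projection of $y$ on $\F$, and the oracle is
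\begin{equation}\label{diff}
\td=\sum_{i\in U}f_i^*+\sum_{i\in S}\frac{y_i-f^*_i}{\pi_i}=\widehat t_\pi-\alpha^\top f^* .
\end{equation}
A model-assisted estimator has the form $\widehat t_\pi-\alpha^\top\widehat f$, with $\widehat f$ computed from the sample.

Following \cite{IF}, we consider a sequence of populations with $N\to\infty$ and omit its index. The integer $m\ge2$ below is fixed.

\medskip
\noindent\textbf{(H1)}\quad There is a constant $c>0$ such that $c\le\pi_i\le1-c$ for all $i\in U$.

\medskip
\noindent\textbf{(H2$_m$)}\quad There is a constant $C_0$ such that, for every $A\subset U$ with $2\le|A|\le m$,
\[
\Big|\E\prod_{i\in A}(I_i-\pi_i)\Big|\le C_0N^{-\lfloor|A|/2\rfloor}.
\]

Assumption (H1) is in force throughout, so $n$ and $N$ have the same order. Assumption (H2$_2$) is the second-order condition in (H3) of \cite{DGH}. Conditions of the form (H2$_4$) are used by \cite{BO} and \cite{BLR}. We call a design \emph{$m$-wise independent} if its inclusion probabilities up to order $m$ are those of Poisson sampling. Such a design satisfies (H2$_m$) with $C_0=0$.

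An estimator is any function of $S$ and $(y_i)_{i\in S}$, possibly randomized. It may use $X$ and the inclusion probabilities up to order $m$. It \emph{attains the oracle at order $m$} if, for all $\varepsilon>0$ and $C_0\ge 0$,
\begin{equation}\label{attain}
\sup\ \PP\big(|\widehat t-\td|>\varepsilon\sqrt N\big)\longrightarrow0 .
\end{equation}
The supremum is over $y\in[-1,1]^N$ and over the designs with the given $\pi_i$ that satisfy (H2$_m$). This is the usual requirement $N^{-1}(\widehat t-\td)=o_{\rm p}(n^{-1/2})$.

Some of our negative results are stronger than the failure of \eqref{attain}. We say that $\F$ is \emph{unusable at order $m$} if there is an $\varepsilon>0$ such that, for all large $N$, some $m$-wise independent design gives
\begin{equation}\label{unus}
\sup_{y\in\F\cap[-1,1]^N}\PP\big(|\widehat t-t_y|\ge\varepsilon\sqrt N\big)\ge\varepsilon
\end{equation}
for every estimator, including those that use the entire design. For $y\in\F$ the oracle makes no error, whereas $\sqrt N$ is the order of the error of $\widehat t_\pi$.

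\section{Least squares and penalized working models}\label{s3}

\subsection{The linear working model}

Let $X$ have rank $p$, let $\F$ be its column space, and let $P=X(X^\top X)^{-1}X^\top$. Then $f^*=Py$, and $\td$ is the usual linearization of the GREG estimator. The relevant measure of dimension is the Kolmogorov width of the set of census fits,
\[
\omega(r)=\min_{Q}\ \max_{y\in[-1,1]^N}\|Py-QPy\|_N ,
\]
where $Q$ ranges over orthogonal projections of rank at most $r$.

\begin{result}\label{r1}
For any sequence of matrices $X$, some estimator attains the oracle at order two if and only if $\omega(r)\to0$ for some sequence $r=o(\sqrt n)$. In that case, one such estimator is $\widehat t_\pi-\alpha^\top QP\check y$, where $Q$ achieves the minimum in $\omega(r)$.
\end{result}

\begin{proposition}\label{p1}
If $\max_iP_{ii}=\mathcal O(p/N)$, the condition of Result~\ref{r1} holds if and only if $p=o(\sqrt n)$.
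\end{proposition}

The barrier at $\sqrt n$ is therefore present for every matrix with comparable leverages, however well conditioned. No penalty, bias correction or cross-fitting scheme removes it under second-order conditions alone.

The proof splits the population in two. The design measures the imbalance of the sample in the first part. In the second part, it slightly favors large or small residuals, which shifts the apparent regression function in the direction of that imbalance. The direction changes from sample to sample. If it ranges over order $\sqrt n$ dimensions or more, the effect on second-order inclusion probabilities is small enough to be cancelled exactly.

\begin{remark}\label{rem}
\upshape The auxiliary information can even be worthless. Take $p$ post-strata of odd size $\nu=N/p$, with $\nu\to\infty$ and $p/\sqrt N\to\infty$. Independently in each post-stratum, select no unit with probability $1/(\nu+1)$, and otherwise select a simple random sample of size $(\nu+1)/2$. Then $\pi_i=1/2$ and $\pi_{ij}=1/4$. Let $y$ be constant on post-strata, with independent random signs. Given the data, the unknown part of $t_y$ is $\nu$ times a sum of about $p/\nu$ independent signs, which is asymptotically $\mathcal N(0,N)$. By Lindeberg's theorem, so is $\widehat t_\pi-t_y$. Thus no estimator has a more concentrated limiting error than $\widehat t_\pi$, although the linear model is exact.
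\end{remark}

Result~\ref{r3} below shows that third-order conditions do not remove the barrier. Fourth-order conditions do. Consider the weighted estimator
\begin{equation}\label{w}
\widehat t_w=\sum_{i\in S}w_iy_i,\qquad w_i=\frac1{\pi_i}\Big(1-\sum_{j\ne i}P_{ij}\alpha_j\Big).
\end{equation}
The weights do not depend on $y$. They can be computed from the sample, the population totals and $X^\top X$.

\begin{result}\label{r2}
Under (H2$_4$), $\E(\widehat t_w-\td)^2\le Cp$ for all $X$ and all $y\in[-1,1]^N$, where $C$ depends only on $c$ and $C_0$. For any $m\ge4$ and any sequence of matrices $X$, some estimator attains the oracle at order $m$ if and only if $p=o(n)$.
\end{result}

\subsection{The lasso working model}

Now let $\F=\{X\beta:\|\beta\|_1\le R\}$, so that $f^*$ is the census lasso fit in constrained form. For finite $R$, this set is the convex hull of the $2p$ columns of $\pm RX$.

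We define an estimator for any convex hull of vectors $h_1,\dots,h_M$. For $a\in[1/e,M]$ and $\eta>0$, put
\[
\varphi(t)=\int_0^t\min\{0,\log(au)\}\,du,\qquad \ell=\log(eM/a).
\]
Let $\widehat\mu$ minimize, over probability vectors $\mu$, the convex criterion
\begin{equation}\label{crit}
\frac12\Big\|\check y-\sum_{j=1}^M\mu_jh_j\Big\|_N^2+\frac\eta\ell\sum_{j=1}^M\varphi(\mu_j).
\end{equation}
Set $\widehat f=\sum_j\widehat\mu_jh_j$ and $\widehat t_{\rm ent}=\widehat t_\pi-\alpha^\top\widehat f$.

The penalty is an entropy for coefficients below $1/a$ and is flat above. Sampling errors then change the small coefficients multiplicatively, so that a spurious predictor receives very little weight. Flattening the penalty avoids a logarithmic loss when $R$ is large.

\begin{result}\label{r3}
Consider matrices with $N^{-1}\sum_{i\in U}x_{ij}^2\le1$ for all $j$, and let $R\in[1,\infty]$ depend on $N$.
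\begin{enumerate}
\item If $p\min(p,R^2)=o(n)$, the oracle is attained at order two for every such sequence of matrices. When $R^2\le p$, one may use $\widehat t_{\rm ent}$ with $a=R^2$ and $\eta=(pR^2/N)^{1/4}$. Otherwise, one may take for $\widehat f$ the projection of $\check y$ on $\F$.
\item If $\liminf p\min(p,R^2)/n>0$ and all $\pi_i\le1/2$, there are such matrices for which $\F$ is unusable at order three.
\end{enumerate}
\end{result}

For fixed $R$, this gives oracle equivalence with arbitrarily correlated predictors as soon as $p=o(n)$. The case $R=\infty$ is the linear model. Unlike the linear model, the lasso benefits from every further even order.

\begin{result}\label{r4}
Fix $k\ge1$ and $R\in[1,\infty)$, and consider matrices with $|x_{ij}|\le1$.
\begin{enumerate}
\item If $p=o(n^k)$, then $\widehat t_{\rm ent}$ with $a=1/e$ and $\eta=(M/N^k)^{1/(4k)}$ attains the oracle at order $2k$.
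\item If $\liminf p/n^k>0$ and all $\pi_i\le1/2$, there are such matrices for which $\F$ is unusable at order $2k+1$.
\end{enumerate}
\end{result}

\section{Tree-based methods}\label{s4}

Fix a depth $D\ge1$. A node is an intersection of at most $D$ sets of the form $\{i:x_{ij}\le z\}$ or $\{i:x_{ij}>z\}$. For a fixed $R\ge2^D$, let
\[
\F=\Big\{\sum_B\gamma_B\mathbf 1_B:\ \sum_B|\gamma_B|\le R\Big\},
\]
where $B$ runs over the nodes. This model contains every tree of depth $D$ with values in $[-1,1]$, and every average of such trees. Its census fit is thus at least as accurate as any forest built from these trees. The auxiliary variables may take arbitrary real values.

\begin{result}\label{r5}
Fix $k\ge1$.
\begin{enumerate}
\item If $p=o(n^{k/D})$, the oracle is attained at order $2k$ for every sequence of matrices $X$. One may use $\widehat t_{\rm ent}$ with the vectors $\pm R\mathbf 1_B$, restricting the split points to a slowly growing grid of population quantiles.
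\item If $\liminf p/n^{k/D}>0$ and all $\pi_i\le1/2$, there are matrices with entries $\pm1$ for which $\F$ is unusable at order $2k+1$. The supremum in \eqref{unus} may be restricted to single trees.
\end{enumerate}
\end{result}

This does not contradict the results of \cite{DGH} on trees, which concern consistency. It shows that, under second-order conditions, no tree algorithm is guaranteed to deliver the efficiency of its working model once $p^D$ is of order $n$.

\section{Final remarks}\label{s5}

The positive results at order two use the design only through the bound $\E(b^\top\alpha)^2\le C\|b\|^2$. By the Sen--Yates--Grundy formula, this bound also holds for every fixed-size design satisfying (H1) and $\pi_{ij}\le\pi_i\pi_j$. The estimators need neither independent folds nor joint inclusion probabilities. They do need population cross-products of the predictors, in addition to their totals.

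The designs in the lower bounds are constructed for the purpose. They show what the customary assumptions can guarantee, and they do not imply failure under a particular design in common use. A theorem that goes beyond Table~\ref{tab} must assume more about the design or the population.

Three questions are not settled here. The first is the case of a vanishing sampling fraction. The second is the lasso boundary for growing $R$ at orders four and above. The third is whether, for particular matrices, knowledge of the entire design allows one to go beyond Result~\ref{r1}. Results~\ref{r3}, \ref{r4} and~\ref{r5} show that such knowledge does not change Table~\ref{tab}.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(1986)]{ABI} Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 567--583.
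\bibitem[Alon et~al.(2003)]{AGM} Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. \emph{Inform. Process. Lett.}, 88, 107--110.
\bibitem[An et~al.(2026)]{ADHT} An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\bibitem[Boistard et~al.(2017)]{BLR} Boistard, H., Lopuha\"a, H.~P. and Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \emph{Ann. Statist.}, 45, 1728--1758.
\bibitem[Bouhadra and Dagdoug(2026)]{BD} Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.
\bibitem[Breidt and Opsomer(2000)]{BO} Breidt, F.~J. and Opsomer, J.~D. (2000). Local polynomial regression estimators in survey sampling. \emph{Ann. Statist.}, 28, 1026--1053.
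\bibitem[Cardot et~al.(2017)]{CGS} Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on principal components when the number of auxiliary variables is large. \emph{Statist. Sinica}, 27, 243--260.
\bibitem[Chauvet and Goga(2022)]{CG} Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{J. Statist. Plann. Inference}, 217, 177--187.
\bibitem[Chen(2026)]{Chen} Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.
\bibitem[Dagdoug et~al.(2020)]{DGH} Dagdoug, M., Goga, C. and Haziza, D. (2020). Model-assisted estimation in high-dimensional settings for survey data. arXiv:2012.07385.
\bibitem[Isaki and Fuller(1982)]{IF} Isaki, C.~T. and Fuller, W.~A. (1982). Survey design under the regression superpopulation model. \emph{J. Amer. Statist. Assoc.}, 77, 89--96.
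\bibitem[Koltchinskii(2009)]{Kol} Koltchinskii, V. (2009). Sparse recovery in convex hulls via entropy penalization. \emph{Ann. Statist.}, 37, 1332--1359.
\bibitem[Krivine(1979)]{Kri} Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31, 16--30.
\bibitem[Lei and Ding(2021)]{LD} Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika}, 108, 815--828.
\bibitem[Lu et~al.(2023)]{LYW} Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\bibitem[Robins et~al.(2008)]{Robins} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.
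\bibitem[Robinson and S\"arndal(1983)]{RS} Robinson, P.~M. and S\"arndal, C.-E. (1983). Asymptotic properties of the generalized regression estimator in probability sampling. \emph{Sankhy\=a B}, 45, 240--248.
\bibitem[Ta et~al.(2020)]{Ta} Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \emph{Statist. Sinica}, 30, 1135--1154.
\bibitem[Zhao et~al.(2024)]{ZWLZ} Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
\end{thebibliography}

\section*{Appendix}

Constants $C$ may change from line to line and do not depend on $N$. For independent uniform signs $\sigma_i$, the Paley--Zygmund inequality gives
\begin{equation}\label{pz}
\PP\Big(\Big|\sum_ib_i\sigma_i\Big|\ge\|b\|/2\Big)\ge3/16 .
\end{equation}

\begin{lemma}\label{mom}
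\begin{enumerate}
\item[(a)] Under (H2$_2$), $\E\|B\alpha\|^2\le C\|B\|_F^2$ for every matrix $B$ with $N$ columns.
\item[(b)] Under (H2$_4$), $\E(\alpha^\top B\alpha)^2\le C\|B\|_F^2$ for every $N\times N$ matrix $B$ with zero diagonal.
\item[(c)] Under (H2$_{2k}$), $\E(b^\top\alpha)^{2k}\le CN^k$ for every $b\in[-1,1]^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The absolute row sums of $\E\alpha\alpha^\top$ are bounded, and hence so is its norm.

For (b) and (c), note that each power of $\alpha_i$ is an affine function of $\alpha_i$ with bounded coefficients. Under (H2$_m$), a monomial of degree $m$ in which exactly $j$ indices appear once therefore has expectation $\mathcal O(N^{-\lfloor j/2\rfloor})$.

(b) We may take $B$ symmetric. Two pairs of indices share two, one or no indices. Summing over these cases bounds the expectation by
\[
C\Big\{\|B\|_F^2+\frac1N\sum_i\Big(\sum_j|B_{ij}|\Big)^2+\frac1{N^2}\Big(\sum_{i,j}|B_{ij}|\Big)^2\Big\}\le 3C\|B\|_F^2 .
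\]

(c) A monomial of degree $2k$ with $j$ single indices has at most $k-\lceil j/2\rceil$ repeated indices. There are $\mathcal O(N^{k+\lfloor j/2\rfloor})$ such monomials, so they contribute $\mathcal O(N^k)$.
\end{proof}

\begin{lemma}\label{mix}
Let $\mathcal Q$ be a distribution on samples, not necessarily with marginals $\pi_i$, such that $\E_{\mathcal Q}(b^\top\alpha)^2\le K\|b\|^2$ for all $b$. Then $\mathcal Q\le K'\mathcal P$ for some two-wise independent design $\mathcal P$ with marginals $\pi_i$, where $K'$ depends only on $K$ and $c$.
\end{lemma}

\begin{proof}
Put $\xi_i=I_i-\pi_i$. Define a symmetric matrix $B$, indexed by $\{0\}\cup U$ and with zero diagonal, by $B_{0i}=\E_{\mathcal Q}\xi_i/c$ and $B_{ij}=\E_{\mathcal Q}\xi_i\xi_j/c^2$. The hypothesis bounds both $\|\E_{\mathcal Q}\xi\xi^\top\|$ and $\|\E_{\mathcal Q}\xi\|$. We can thus choose $\theta>0$, depending only on $K$ and $c$, with $\theta\|B\|\le1/2$.

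Let $\kappa=\arcsin1$. The operator norm is submultiplicative for entrywise products. By the sine series, the matrix with entries $\sin(-\kappa\theta B_{ij})$ has norm at most $\sinh(\kappa/2)<1$. Adding the identity gives a correlation matrix. Let $\sigma_0,\dots,\sigma_N$ be the signs of a centered Gaussian vector with this correlation matrix. Sheppard's arcsine formula gives $\E\sigma_i\sigma_j=-\theta B_{ij}$ for $i\ne j$.

Given these signs, select the units independently with probabilities $\pi_i+c\sigma_0\sigma_i$. Call the resulting distribution $\mathcal Q'$. Then $\E_{\mathcal Q'}\xi_i=-\theta\,\E_{\mathcal Q}\xi_i$ and $\E_{\mathcal Q'}\xi_i\xi_j=-\theta\,\E_{\mathcal Q}\xi_i\xi_j$ for $i\ne j$. Take $\mathcal P=(\theta\mathcal Q+\mathcal Q')/(1+\theta)$.
\end{proof}

\subsection*{Proof of Result \ref{r1}}

For the stated estimator,
\[
\widehat t-\td=\alpha^\top(Py-QPy)-(Q\alpha)^\top QP(\alpha\circ y).
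\]
Lemma~\ref{mom}(a) and the Cauchy--Schwarz inequality give $\E|\widehat t-\td|\le C\{\sqrt N\omega(r)+r\}$. This proves sufficiency.

Suppose now that the width condition fails. By a diagonal argument, there are $\delta>0$ and a subsequence along which $\omega(\delta\sqrt N)\ge\delta$. We work along this subsequence. The proof of Result~\ref{r2} below shows that \eqref{attain} fails under Poisson sampling unless $p=o(N)$. We may therefore assume $p=o(N)$.

\medskip\noindent\emph{Step 1: a covariance matrix.}
Let $r=\lfloor\delta\sqrt N/2\rfloor$. Let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[0,1]$ and trace at most $r$. For $A\in\mathcal A$, the projection $Q$ on the eigenvectors with eigenvalue above $1/2$ has rank at most $2r$, and $\mathrm{Id}-A\succeq(\mathrm{Id}-Q)/2$. Hence
\[
\max_{y\in[-1,1]^N}y^\top P(\mathrm{Id}-A)Py\ge\delta^2N/2 .
\]
By the minimax theorem, some $\Gamma$ in the convex hull of these matrices $yy^\top$ satisfies $\tr\{(\mathrm{Id}-A)P\Gamma P\}\ge\delta^2N/2$ for all $A\in\mathcal A$.

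Obtain $\Gamma'$ from $\Gamma$ by setting its $r$ largest eigenvalues to zero. Then $\Gamma'_{ii}\le1$ and $\|\Gamma'\|\le N/r$. Taking for $A$ the projection on the range of $P(\Gamma-\Gamma')P$ gives $\tr(P\Gamma'P)\ge\delta^2N/2$.

Split $U$ into $U_1$ and $U_2$ by independent fair coins. Obtain $\Sigma$ from $\Gamma'$ by setting the rows and columns in $U_1$ to zero. Let $P^\circ$ be $P$ with its diagonal set to zero. Expanding the sum, and using $\Gamma'_{ii}\ge0$, we find
\[
\E\sum_{j\in U_1}(P\Sigma P)_{jj}\ge\frac18\tr(P^\circ\Gamma'P^\circ)\ge\frac18\Big(\delta\sqrt{N/2}-\sqrt p\Big)^2
\]
for large $N$. The last step is the triangle inequality for $\|\Gamma'^{1/2}P^\circ\|_F$, together with $\sum_iP_{ii}^2\Gamma'_{ii}\le p$. We can thus fix a split such that, for some constant $\delta_1>0$,
\begin{equation}\label{sig}
\Sigma\succeq0,\qquad\Sigma_{ii}\le1,\qquad\|\Sigma\|\le C\sqrt N,\qquad\sum_{j\in U_1}(P\Sigma P)_{jj}\ge\delta_1N .
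\end{equation}

\medskip\noindent\emph{Step 2: two experiments.}
Let $v\sim\mathcal N(0,\Sigma)$. Let $e_i=0$ on $U_1$, and let the $e_i$, $i\in U_2$, be independent with the standard logistic density $\rho$. The first two derivatives of $\log\rho$ are bounded by one. Select a Poisson sample in $U_1$. These three draws are independent. Put $y^\circ=v+e$.

Let $\alpha^{(1)}$ be $\alpha$ with its coordinates in $U_2$ set to zero, and let $\widetilde u=N^{-1/2}P\alpha^{(1)}$. Each $(\Sigma\widetilde u)_i$ is a linear form in independent, bounded, centered variables. Its squared coefficients sum to at most $(\Sigma^2)_{ii}/N\le CN^{-1/2}$. Hence
\begin{equation}\label{gm}
\E(\Sigma\widetilde u)_i^{2j}\le CN^{-j/2},\qquad j=1,2,3 .
\end{equation}
Set $u=\widetilde u$ if $\max_i|(\Sigma\widetilde u)_i|\le c$, and $u=0$ otherwise. By \eqref{gm} with $j=3$, $\PP(u=\widetilde u)\to1$. Put $g=\Sigma u$.

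Given all these variables, select the units $i\in U_2$ independently, with probability
\[
\pi_i\quad\text{under }\PP_0,\qquad\qquad \pi_i\,\frac{\rho(e_i+g_i)}{\rho(e_i)}\quad\text{under }\PP_1 .
\]
The second expression is at most $(1-c)\exp(c)\le1$.

\medskip\noindent\emph{Step 3: the estimator must succeed in both experiments.}
We claim that, under both laws,
\begin{equation}\label{cov}
\E\{(b^\top\alpha)^2\mid v,e\}\le C\|b\|^2\quad\text{for all }b\in\mathbb R^N .
\end{equation}
This is clear under $\PP_0$. Under $\PP_1$, given $(v,e,\alpha^{(1)})$, the variables $\alpha_i$, $i\in U_2$, are bounded and independent. Their means are $\psi_ig_i+\mathcal O(g_i^2)$, where $\psi_i=(\log\rho)'(e_i)$. Only the contribution of these means needs attention. By \eqref{sig} and \eqref{gm}, conditionally on $(v,e)$,
\[
\E\Big(\sum_ib_i\psi_ig_i\Big)^2\le C\frac{\|\Sigma\|^2}N\|b\|^2\le C\|b\|^2,\qquad
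\E\Big(\sum_i|b_i|g_i^2\Big)^2\le\|b\|^2\sum_i\E g_i^4\le C\|b\|^2 .
\]
This proves \eqref{cov}.

Suppose that $\widehat t$ attains the oracle at order two. It is the same function of the data for all two-wise independent designs. Let $y^L$ be $y^\circ$ clipped to $[-L,L]$. Let $T_L$ be $L$ times the value of $\widehat t_\pi-\widehat t$ for the survey variable $y^L/L$.

By \eqref{cov} and Lemma~\ref{mix}, the law of $S$ given $(v,e)$ is at most a constant multiple of a two-wise independent design. So \eqref{attain} gives $T_L-\alpha^\top Py^L=o_{\rm p}(\sqrt N)$ under both laws, for each fixed $L$. This remains true if $L\to\infty$ slowly enough. For such a sequence, \eqref{cov} gives
\[
\E\{\alpha^\top P(y^L-v)\}^2\le C\,\E\|y^L-y^\circ\|^2+C\,\E\|Pe\|^2=o(N)+\mathcal O(p)=o(N).
\]
We have thus found a statistic $T=T_L$ of $(S,y^\circ_S)$ such that
\begin{equation}\label{both}
T-\alpha^\top Pv=o_{\rm p}(\sqrt N)\quad\text{under }\PP_0\text{ and under }\PP_1 .
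\end{equation}

\medskip\noindent\emph{Step 4: a contradiction.}
Under $\PP_1$, given $(v,\alpha^{(1)})$, the pairs $(I_i,I_iy_i^\circ)$, $i\in U_2$, are independent, and
\[
\PP_1(I_i=1,\ y^\circ_i\in dz\mid v,\alpha^{(1)})=\pi_i\,\rho\{z-(v_i-g_i)\}\,dz .
\]
This is their conditional law under $\PP_0$, with $v$ replaced by $v-g$. In particular, $S$ is marginally a Poisson sample under $\PP_1$.

Since $g=\Sigma u$, the law of $(S,y^\circ_S,v-g)$ under $\PP_1$ has density $\Lambda=\exp(-u^\top v-u^\top\Sigma u/2)$ with respect to the law of $(S,y^\circ_S,v)$ under $\PP_0$. Moreover,
\[
\E_0(\Lambda^2\mid\alpha^{(1)})=\exp(u^\top\Sigma u),\qquad\E(u^\top\Sigma u)\le C\tr(\Sigma)/N\le C .
\]
The first law is therefore contiguous to the second. The statement \eqref{both} for $\PP_0$ then gives $T-\alpha^\top P(v-g)=o_{\rm p}(\sqrt N)$ under $\PP_1$. Comparing with \eqref{both} for $\PP_1$, we obtain $\alpha^\top Pg=o_{\rm p}(\sqrt N)$.

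On the other hand,
\[
\alpha^\top Pg=\sqrt N\,u^\top\Sigma u+(\alpha-\alpha^{(1)})^\top Pg .
\]
Since $S$ is marginally Poisson, the last term has mean square at most $C\,\E\|g\|^2\le C\sqrt N$. By \eqref{sig}, $\widetilde u^\top\Sigma\widetilde u$ has mean at least $c\delta_1$ and variance at most $C\|\Sigma\|_F^2/N^2\to0$. Hence $\alpha^\top Pg\ge c\delta_1\sqrt N/2$ with probability tending to one, a contradiction.\qed

\subsection*{Proof of Proposition \ref{p1}}

If $p=o(\sqrt n)$, take $r=p$. Conversely, let $y^\circ\sim\mathcal N(0,NP/p)$. For any projection $Q$ of rank at most $p/2$, we have $\E\|Py^\circ-QPy^\circ\|_N^2\ge1/2$. The coordinates of $y^\circ$ have bounded variances, so clipping at a large constant $L$ gives $\E\|y^\circ-y^L\|_N^2\le1/8$. By the triangle inequality, $\omega(p/2)\ge1/(L\sqrt8)$. Thus $\omega(r)\to0$ forces $p<2r$ for large $N$.\qed

\subsection*{Proof of Result \ref{r2}}

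From \eqref{diff} and \eqref{w},
\[
\widehat t_w-\td=\sum_iP_{ii}y_i\alpha_i-\sum_{i\ne j}y_iP_{ij}\alpha_i\alpha_j .
\]
Since $\|P\|_F^2=p$, the stated bound follows from Lemma~\ref{mom}(a) and (b).

For necessity, suppose that $p\ge\delta N$ along a subsequence. Use Poisson sampling, and let the $y_i$ be independent uniform signs. Put $V=\sum_{i\notin S}(P\alpha)_i^2$. Then $V\le N/c^2$ and
\[
\E V=\sum_i(1-\pi_i)\Big\{P_{ii}^2+\sum_{j\ne i}P_{ij}^2\frac{1-\pi_j}{\pi_j}\Big\}\ge c^2\delta N .
\]
So $V\ge c^2\delta N/2$ with probability bounded away from zero.

Reversing the signs of $y$ outside $S$ preserves the joint law and the data. It changes $\td$ by $2Z$, where $Z=\sum_{i\notin S}y_i(P\alpha)_i$. For at least one of the two populations, any estimator is therefore at distance $|Z|$ or more from $\td$. Consequently, for all $\tau>0$,
\begin{equation}\label{flip}
\PP(|\widehat t-\td|\ge\tau)\ge\tfrac12\,\PP(|Z|\ge\tau).
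\end{equation}
By \eqref{pz}, the right side stays bounded away from zero when $\tau$ is a small multiple of $\sqrt N$. Thus \eqref{attain} fails.\qed

\subsection*{Proof of part 1 of Results \ref{r3} and \ref{r4}}

If $R^2>p$ in Result~\ref{r3}, then $p=o(\sqrt N)$. Let $P$ project on the column space of $X$. Projection on $\F$ factors through $P$ and is nonexpansive. Hence
\[
|\alpha^\top(\widehat f-f^*)|\le\|P\alpha\|\,\|P(\alpha\circ y)\|=\mathcal O_{\rm p}(p).
\]

We treat the remaining cases together, taking $k=1$ for Result~\ref{r3}. In both cases $\|h_j\|_N\le R$ and $\eta\to0$. Put $\lambda=\eta/\ell$. Let $\mu$ minimize \eqref{crit} with $y$ in place of $\check y$, and set $f^\circ=\sum_j\mu_jh_j$. These two vectors are not random. Since $\varphi'(0+)=-\infty$, all coordinates of $\mu$ and $\widehat\mu$ are positive.

\medskip\noindent\emph{Step 1: the effect of the penalty.}
By convexity, $\sum_j\varphi(\mu_j)$ lies between $M\varphi(1/M)=-\ell$ and $0$ for every probability vector. Hence
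\[
\|f^\circ-f^*\|_N^2\le\|y-f^\circ\|_N^2-\|y-f^*\|_N^2\le2\eta .
\]
By Lemma~\ref{mom}(a), $\alpha^\top(f^\circ-f^*)=o_{\rm p}(\sqrt N)$. With $\Delta=\widehat f-f^\circ$, it remains to prove that $\langle\alpha,\Delta\rangle_N=o_{\rm p}(N^{-1/2})$.

\medskip\noindent\emph{Step 2: large and small coefficients.}
Let $J=\{j:a\mu_j\le1/e\}$, and put $L_j=-\log(a\mu_j)\ge1$ for $j\in J$. Let $Q$ project on the span of $\{h_j:j\notin J\}$, which has dimension at most $ea$. Define
\[
b=\|Q\alpha\|_N+\|Q(\alpha\circ y)\|_N,\qquad
\zeta_j=|\langle\alpha,h_j-Qh_j\rangle_N|+|\langle\alpha\circ y,h_j-Qh_j\rangle_N| .
\]
Then
\begin{equation}\label{zm}
\E b^2\le Ca/N,\qquad\E\zeta_j^{2k}\le C(R^2/N)^k .
\end{equation}
For Result~\ref{r3}, this follows from Lemma~\ref{mom}(a). For Result~\ref{r4}, the choice $a=1/e$ gives $Q=0$, and we use Lemma~\ref{mom}(c).

Put $T=\sum_{j\in J}\zeta_j|\widehat\mu_j-\mu_j|$. Since $\Delta=Q\Delta+\sum_{j\in J}(\widehat\mu_j-\mu_j)(h_j-Qh_j)$,
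\begin{equation}\label{split}
\max\{|\langle\alpha,\Delta\rangle_N|,\ |\langle\alpha\circ y,\Delta\rangle_N|\}\le b\|\Delta\|_N+T .
\end{equation}
Let $K_j=(\widehat\mu_j-\mu_j)\{\varphi'(\widehat\mu_j)-\varphi'(\mu_j)\}\ge0$. Adding the first-order optimality conditions for $\mu$ and $\widehat\mu$ gives
\begin{equation}\label{foc}
\|\Delta\|_N^2+\lambda\sum_jK_j\le\langle\alpha\circ y,\Delta\rangle_N\le b\|\Delta\|_N+T .
\end{equation}

\medskip\noindent\emph{Step 3: a likely event.}
Let $\mathcal E$ be the event that $2\zeta_j/\lambda\le L_j/(4k)$ for all $j\in J$. Because $\sum_j\mu_j=1$, at most $ae^{\ell/2}=eMe^{-\ell/2}$ indices have $L_j<\ell/2$. It follows that $\sum_{j\in J}L_j^{-2k}\le CM\ell^{-2k}$. By Markov's inequality and \eqref{zm},
\[
\PP(\mathcal E^c)\le CM(R^2/N)^k\eta^{-2k}.
\]
For both choices of $\eta$, the right side is at most $C\eta^{2k}$, which tends to zero.

\medskip\noindent\emph{Step 4: conclusion.}
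Work on $\mathcal E$ and let $j\in J$. If $|\varphi'(\widehat\mu_j)-\varphi'(\mu_j)|\ge2\zeta_j/\lambda$, then $2\zeta_j|\widehat\mu_j-\mu_j|\le\lambda K_j$. Otherwise $\varphi'(\widehat\mu_j)<0$, because $\varphi'(\mu_j)=-L_j$. In that case $|\log(\widehat\mu_j/\mu_j)|<2\zeta_j/\lambda$, and so
\[
|\widehat\mu_j-\mu_j|\le\mu_j\,\frac{2\zeta_j}\lambda\,e^{L_j/(4k)} .
\]
Summing over $J$, we obtain
\[
2T\le\lambda\sum_jK_j+W,\qquad\text{where}\quad W=\frac4\lambda\sum_{j\in J}\zeta_j^2\,\mu_j(a\mu_j)^{-1/(4k)} .
\]
With \eqref{foc}, this gives $T\le b\|\Delta\|_N-\|\Delta\|_N^2+W$. By \eqref{split},
\[
|\langle\alpha,\Delta\rangle_N|\le2b\|\Delta\|_N-\|\Delta\|_N^2+W\le b^2+W\quad\text{on }\mathcal E .
\]
H\"older's inequality gives $\sum_j\mu_j^{1-1/(4k)}\le M^{1/(4k)}$. Also $\ell\le C(M/a)^{1/(4k)}$. Hence, by \eqref{zm},
\[
\E(b^2+W)\le C\Big\{\frac aN+\frac{R^2}{N\eta}\Big(\frac Ma\Big)^{1/(2k)}\Big\}.
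\]
For both choices of $(a,\eta)$, the right side is at most $C\eta/\sqrt N$. All bounds are uniform in $y$ and in the design.\qed

\subsection*{Proof of part 2 of Result \ref{r3}}

It suffices to treat $\pi_i=1/2$. Indeed, retaining each sampled unit independently with probability $2\pi_i$ preserves $m$-wise independence, and an estimator based on the retained units is a randomized estimator based on the original sample.

Let $s=\lfloor\min(p,R^2,\sqrt{N/2})\rfloor$. Let $q=2^d$, $d\ge0$, be the largest power of two not exceeding $\min\{p/s,N/(2s^2)\}$. Then $s^2q\ge\frac12\min(ps,N/2)$, and the hypothesis gives $s^2q\ge\delta N$ for some $\delta>0$.

Form $s$ disjoint blocks of units. Each block consists of $q$ cells of $\nu=2s$ units, and its cells are indexed by $\mathbb F_2^d$. The remaining units are selected by independent fair coins and have $y_i=0$.

\medskip\noindent\emph{The design.}
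Sample the blocks independently. With probability $1/\nu$, a block is \emph{clustered}: draw a uniform affine function $\gamma:\mathbb F_2^d\to\mathbb F_2$, and select all units in the cells where $\gamma=0$. Otherwise, select independently a simple random sample of $\nu/2$ units in each cell.

The law of the signs $2I_i-1$ is invariant under global reversal, so their odd moments vanish. Signs in different cells are uncorrelated. Within a cell, their correlation is $\nu^{-1}-(1-\nu^{-1})/(\nu-1)=0$. The design is therefore three-wise independent.

\medskip\noindent\emph{The populations.}
Attach a sign $\sigma$ to every cell. For each block and each linear function $\chi$ on $\mathbb F_2^d$, create a column equal to $\{N/(q\nu)\}^{1/2}\sigma(-1)^\chi$ on that block and to zero elsewhere. These $sq\le p$ columns are orthogonal and have mean square one. Any further columns are arbitrary standardized vectors.

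Independently in each block, let $y=\sigma(-1)^\chi$ with $\chi$ a uniform affine function. Then $y=X\beta$ with $\|\beta\|_1=s(q\nu/N)^{1/2}\le\sqrt s\le R$. Thus $y\in\F$ and $\td=t_y$.

\medskip\noindent\emph{The error.}
A clustered block exists with probability at least $1-e^{-1/2}>1/3$. In the first such block, replace $\chi$ by $\chi+\gamma$. This involution preserves the joint law and the data, and it reverses $y$ on the unsampled cells of that block. Hence \eqref{flip} holds, with $Z$ the total of $y$ on those cells, and $Z=0$ if no block is clustered.

With conditional probability at least $1/2$ we have $\gamma\ne0$, and then at least $q/2$ cells are unsampled. If the signs $\sigma$ are independent and uniform, \eqref{pz} gives
\[
\PP\big(|Z|\ge\nu\sqrt{q/8}\big)\ge\frac13\cdot\frac12\cdot\frac3{16}=\frac1{32}.
\]
Fix signs for which this inequality holds. Since $\nu\sqrt{q/8}\ge\sqrt{\delta N/2}$, inequality \eqref{flip} proves \eqref{unus}.\qed

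\subsection*{Proof of Result \ref{r5} and of part 2 of Result \ref{r4}}

\emph{Upper bound.}
For each variable, the sets $A=\{i:x_{ij}\le z\}$ form a chain. For an integer $G$, keep one such set for each value of $\lfloor G|A|/N\rfloor$. Let $\F'\subset\F$ be the model built from the retained sets and their complements. It is the convex hull of $M\le C(pG)^D$ bounded vectors.

Every node differs from a retained node on at most $DN/G$ units. Each element of $\F$ is therefore within $\epsilon=R\sqrt{D/G}$ of $\F'$ in the norm $\|\cdot\|_N$. The projection $f'$ of $y$ on $\F'$ satisfies
\[
\|f'-f^*\|_N^2\le\|y-f'\|_N^2-\|y-f^*\|_N^2\le2\epsilon+\epsilon^2 .
\]
Let $G\to\infty$ so slowly that $M=o(N^k)$. Part 1 of Result~\ref{r4}, applied to the indicators of the retained nodes, attains the oracle for $\F'$. By Lemma~\ref{mom}(a), the oracles for $\F'$ and $\F$ differ by $o_{\rm p}(\sqrt N)$.

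\medskip\noindent\emph{Lower bounds.}
As before, take $\pi_i=1/2$. We use the following construction of \cite{ABI}. If $N'=2^d-1\ge2k+1$, there is a linear subspace $\mathcal C\subset\mathbb F_2^{N'}$, of dimension at most $kd+1$, such that any $2k+1$ coordinates of a uniform element of $\mathcal C$ are independent fair bits.

Take the largest $d$ with $2^d\le\min\{N,(p/(4D))^{D/k}\}$. By hypothesis, $N'\ge\delta N$ for some $\delta>0$. Splitting a basis into $D$ groups, write $\mathcal C=\mathcal C_1\oplus\dots\oplus\mathcal C_D$ with $|\mathcal C_l|\le4\cdot2^{kd/D}\le p/D$.

Attach signs $\sigma_i$ to the first $N'$ units. On these units, the auxiliary variables are $\sigma\circ(-1)^\chi$ for $\chi\in\mathcal C_1$, and $(-1)^\chi$ for $\chi\in\mathcal C_l$, $l\ge2$. They equal one on the other units. Repeat variables if necessary to obtain $p$ columns.

Let $y=\sigma\circ(-1)^\chi$ on the first $N'$ units, with $\chi$ uniform in $\mathcal C$, and let $y=1$ elsewhere. Then $y$ is a product of $D$ binary variables, and so is a tree of depth $D$. For $D=1$ it is a column of $X$, which covers Result~\ref{r4}.

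Draw $\gamma$ uniformly from $\mathcal C$, and select the units $i\le N'$ with $\gamma_i=0$. Select the other units by independent fair coins. This design is $(2k+1)$-wise independent. The involution $\chi\mapsto\chi+\gamma$ preserves the joint law and the data, so \eqref{flip} holds with $\td=t_y$ and $Z=\sum_{i\le N'}\mathbf 1(\gamma_i=1)\,y_i$.

By Chebyshev's inequality, this sum has at least $N'/4$ terms with probability at least $1/2$, for large $N$. Averaging over $\sigma$ and using \eqref{pz}, we find signs for which $\PP(|Z|\ge\sqrt{N'}/4)\ge3/32$. This proves \eqref{unus}.\qed

\end{document}
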